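# Adversarial Bandits with Local Moves on Recurrent Dynamic Graphs: Minimax Regret up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner occupies one of $n$ nodes of a changing undirected graph. It sees only the edges and the loss at that node, and it moves at most one step per round. We let an oblivious adversary choose both the losses and the graphs, subject to one promise: each pair $e$ is an edge at least once in every $B_e$ consecutive rounds, where $B_e=\infty$ is allowed. For every known profile $B$ and horizon $T$, we show that the minimax regret against the best fixed node is, up to factors polylogarithmic in $nT$,

$$\Psi=\max_{|I|\ge2}\ \min\Big\{T,\ \sqrt{|I|\,b(I)\,T},\ \big(|I|\,d(I)\big)^{1/3}T^{2/3}\Big\}.$$

Here $I$ ranges over sets of nodes, $b(I)$ is the smallest $B_e$ inside $I$, and $d(I)$ is the smallest distance inside $I$ under edge lengths $B$. For a static, connected, non-complete graph and $T\ge n$, the rate is $\sqrt{nT}+\mathrm{ind}(G)^{1/3}T^{2/3}$, where $\mathrm{ind}(G)$ is the independence number. A learner that is not told $B$ attains $\Psi$ up to polylogarithmic factors whenever $\Psi\le T/n^2$.

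## 1 Introduction

Picture a vehicle carrying a radio relay through a flooded town. Main roads are always passable, some bridges clear once per tide, and some alleys open only rarely. The value of each site also changes, since people move and other transmitters fail. The vehicle learns about a site only by standing on it, and it provides poor service while crossing unsuitable ground.

Chakraborty, Rege, Monteleoni and Chen [7] introduced bandit learning on dynamic graphs to model such tasks. They asked which structural and temporal properties allow an agent with local moves to learn. They gave sufficient conditions and split the regret into a learning cost and a navigation cost. That work and its sequels [8, 9] take the rewards of each arm to be i.i.d., so the agent can explore, travel to the winner, and stop. Non-stationary rewards are left open in [8].

Once rewards change, the agent must keep comparing sites, and the network limits how quickly and cheaply it can do so. This leads to a quantitative form of the question in [7]:

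> *Given how often each connection becomes available, what is the smallest regret that a local agent can guarantee against arbitrary rewards?*

We answer this question up to logarithmic factors, for undirected graphs, an oblivious adversary and a known horizon. Theorems 1 and 2 give matching bounds for every assignment of recurrence times to pairs of arms. The answer involves neither a spectral gap nor a bound on how fast the graph changes. To our knowledge it is new even for static graphs, where it identifies the independence number as the governing parameter (Corollary 1). Theorem 3 removes the need to know the recurrence times, at the cost of an additive term.

The upper bound comes from rebalancing the softmax walk of [7]. For every distribution on the arms, the rebalanced walk preserves that distribution, and the independence number bounds the correlation that survives one step. The lower bound times the losses against the edges, so that even an agent that waits for a convenient opening pays for each indirect move.

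## 2 Model and Problem Formulation

### 2.1 Adversarial Bandits on Dynamic Graphs

Let $A$ be a set of $n\ge2$ arms. Before play, the adversary fixes a start $a_0\in A$, undirected graphs $G_t=(A,E_t)$, and losses $\ell_t\in[0,1]^A$ for $t=1,\dots,T$. A loss is one minus a reward.

In round $t$ the agent sees the neighbors of $a_{t-1}$ in $G_t$. It chooses $a_t$ among these neighbors and $a_{t-1}$ itself, and then observes only $\ell_t(a_t)$. A possibly randomized rule for doing so is a *local policy*. Its regret is

$$R(T)=\mathbb E\sum_{t=1}^T\ell_t(a_t)-\min_{a\in A}\sum_{t=1}^T\ell_t(a).$$

### 2.2 Recurrence Profiles

**Definition 1 (Recurrent sequence).** A *profile* $B$ assigns a value $B_e\in\{1,2,\dots\}\cup\{\infty\}$ to each unordered pair $e$ of arms. A graph sequence is *$B$-recurrent* if each pair with $B_e<\infty$ is an edge at least once in every $B_e$ consecutive rounds of $\{1,\dots,T\}$.

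This is an edge-dependent version of time-bounded recurrence [5]. Let $R^*(B,T)$ be the least worst-case regret over $B$-recurrent sequences, among local policies that know $B$ and $T$.

Let $d(u,v)$ be the shortest-path distance under edge lengths $B_e$. For $I\subseteq A$ with $|I|\ge2$, put

$$b(I)=\min_{u\ne v\in I}B_{uv},\qquad d(I)=\min_{u\ne v\in I}d(u,v).$$

The complexity of the profile is

$$\Psi(B,T)=\max_{I\subseteq A,\ |I|\ge2}\ \min\Big\{T,\ \sqrt{|I|\,b(I)\,T},\ \big(|I|\,d(I)\big)^{1/3}T^{2/3}\Big\}.\tag{1}$$

We write $\mathrm{ind}(H)$ for the independence number of a graph $H$. The notation $\widetilde\Theta$ hides factors polylogarithmic in $nT$.

## 3 A Family of Balanced Exploration Algorithms

### 3.1 The Balanced Walk

Let $H$ be a graph on $A$ with closed neighborhoods $N[u]$. Given positive weights $z$, set $Z_u=\sum_{v\in N[u]}z_v$ and

$$P(u,v)=z_v/Z_u\qquad(v\in N[u]).\tag{2}$$

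The RA-LEX algorithm of [7] uses this kernel with exponentiated reward indices as weights. Its stationary measure is proportional to $z_uZ_u$, so it depends on the graph. We instead start from a desired positive distribution $p$ and solve

$$z_uZ_u=p(u)\qquad(u\in A).\tag{3}$$

This is a symmetric Sinkhorn scaling [18], and a solution always exists (Lemma 4). We call the resulting kernel the *balanced walk* for $(H,p)$.

### 3.2 The Balanced Local Exploration (BLEX) Algorithm

BLEX takes a number $\bar\Psi$ with $\Psi(B,T)\le\bar\Psi<T$. Let $S=2^J$ be the least power of two that is at least $\bar\Psi^2/T$, and set

$$\gamma=\frac{\bar\Psi}{T},\qquad M=S\Big(2+\frac J2\Big),\qquad \eta=\sqrt{\frac{\ln n}{(8J+6)MT}}.$$

For each power of two $s\le S$, define a graph $H_s$ on $A$ by

$$uv\in H_s\iff B_{uv}\le s\ \text{ or }\ d(u,v)\le\gamma s.$$

Lemma 5 shows that $H_S$ is complete.

**Slots.** An *$s$-slot* lasts $s$ rounds and takes the agent from its position $U$ to a target $V$ equal or adjacent to $U$ in $H_s$.

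- If $V=U$, the agent stays.
- If $B_{UV}\le s$, it waits for the edge $UV$ and crosses it at the first opportunity.
- Otherwise it follows a shortest path, crossing each edge at the first opportunity.

After arriving, it stays at $V$ until the slot ends.

**Surveys.** Arrange $S$ *observation rounds*, numbered $1,\dots,S$, on a cycle. After observation $i$, insert a slot whose length is the largest power of two dividing $i$. The cycle has total length $S+JS/2+S=M$.

A *survey for $p$* runs a uniformly random rotation of this cycle for $M$ rounds. In each $s$-slot the target is drawn from the balanced walk for $(H_s,p)$. The agent stays in place during observation rounds. If the rotation splits a slot, the agent stays in place during both pieces.

> **Algorithm 1 (BLEX).** Divide time into frames of $M$ rounds. Let $p_0=p_1$ be uniform. In frame $k=1,2,\dots$:
>
> 1. Toss a fair coin $c_k\in\{0,1\}$.
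> 2. If $k\ge3$ and $(c_{k-1},c_k)=(0,1)$, run a **survey** for $p_k$ and set
> $$\hat L_k(v)=\frac{4M}{S}\sum_{t\text{ an observation round}}\frac{\ell_t(v)\,\mathbf 1\{a_t=v\}}{p_k(v)}.$$
> 3. Otherwise run a **handover** and set $\hat L_k=0$. Draw a fresh $V\sim p_{k-1}$ and go there in an $S$-slot. Given $V$, draw $V'$ from a maximal coupling of $p_{k-1}$ and $p_k$, and go there in a second $S$-slot. Stay for the rest of the frame.
> 4. Set $p_{k+1}(v)\propto p_k(v)e^{-\eta\hat L_k(v)}$.

The coin rule puts a handover before every survey, while giving every frame after the second the same chance of being surveyed.

### 3.3 An Optimistic Variant (O-BLEX)

O-BLEX is not told $B$. It keeps an estimate $\hat B$, initially $1$ on every pair. It runs BLEX with $\hat B$, taking $\bar\Psi$ to be the least power of two that is at least $\Psi(\hat B,T)$.

If it waits $\hat B_e$ rounds for an edge $e$ without seeing it, it raises an *alarm*. It then doubles $\hat B_e$ and stays in place until the frame ends. The estimates of that frame and the next are set to zero. Whenever $\bar\Psi$ changes, BLEX restarts at the next frame boundary. If $\bar\Psi\ge T$, the agent stays in place for good.

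## 4 Main Theoretical Results

The statements below hold in the model of Section 2 for every $n\ge2$, horizon $T$ and profile $B$. We write $\Psi=\Psi(B,T)$. The proofs are in the appendices.

### 4.1 Matching Bounds for Every Profile

**Theorem 1 (Regret of BLEX).** *We have*

$$R^*(B,T)\le40\,\Psi\,\log_2(2T)\sqrt{\ln n}.$$

*If $\Psi<T$, BLEX with $\bar\Psi=\Psi$ achieves this bound on every $B$-recurrent sequence.*

**Theorem 2 (Lower bound).** *We have*

$$R^*(B,T)\ge\frac{\Psi}{10^4\,\lceil\log_2(2nT)\rceil^{3/2}}.$$

*This holds even if pairs with $B_e=\infty$ never appear as edges.*

When all finite recurrence times are equal, (1) has a closed form.

**Corollary 1 (Three regimes).** *Let $G$ be a graph on $A$. Let $B_e=\tau$ on its edges and $B_e=\infty$ elsewhere, and suppose $T\ge n\tau$. Then*

$$R^*(B,T)=\begin{cases}\widetilde\Theta\big(\sqrt{n\tau T}\big)&\text{if $G$ is complete,}\\[2pt] \widetilde\Theta\big(\sqrt{n\tau T}+(\mathrm{ind}(G)\,\tau)^{1/3}T^{2/3}\big)&\text{if $G$ is connected and not complete,}\\[2pt] \widetilde\Theta(T)&\text{if $G$ is disconnected.}\end{cases}$$

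*For $\tau=1$, these are the minimax rates on the known static graph $G$.*

### 4.2 A Guarantee without the Profile

**Theorem 3 (Regret of O-BLEX).** *O-BLEX knows only $A$ and $T$. On every $B$-recurrent sequence, it satisfies*

$$R(T)=O\Big(\Psi\log(2T)\sqrt{\log n}+\frac{n^2\Psi^2}{T}\log^2(2T)\Big),$$

*with an absolute implied constant. It is therefore minimax optimal up to polylogarithmic factors, simultaneously for all profiles with $\Psi\le T/n^2$.*

Every fixed profile whose finite pairs form a connected graph meets this condition for large $T$.

### 4.3 Discussion: Two Prices for a Comparison

Finding an advantage of $\varepsilon$ among the arms of a set $I$ can require about $|I|/\varepsilon^2$ changes of arm. The agent has two ways to obtain them.

It can wait for direct edges. This costs nothing extra, but may provide only $T/b(I)$ changes, which gives the square-root term in (1). It can also cross arms outside $I$. This may cost about $d(I)$ per change, which gives the two-thirds term. The agent takes the cheaper option and the adversary picks the worst set.

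In the bounds of [7], navigation contributes a term independent of the horizon. With adversarial losses, it can determine the exponent of $T$.

## 5 Example Environments

**Static maps.** For $T\ge n\ge3$, a star and a path both have regret $\widetilde\Theta(n^{1/3}T^{2/3})$, although their spectral gaps differ by a factor of order $n^2$. A typical graph drawn from $G(n,1/2)$ has independence number $O(\log n)$, so its regret is $\widetilde\Theta(\sqrt{nT}+T^{2/3})$. Deleting a single edge from a complete graph on at least three nodes changes the eventual exponent from $1/2$ to $2/3$.

**A rarely open bridge.** Suppose two arms are always joined through a third, and their direct edge recurs every $b\ge2$ rounds. Then $\Psi=\Theta(\min\{\sqrt{bT},T^{2/3}\})$. The detour determines the regret until $T$ is of order $b^3$, and the bridge determines it afterwards.

**Markovian edges.** In the simulation model of [7], an absent edge $e$ appears in the next round with probability $\theta_e$. By a union bound, the sequence is $B$-recurrent with probability at least $1-1/T$ for $B_e=1+\lceil2\ln(nT)/\theta_e\rceil$. Theorems 1 and 3 thus apply with an additive constant. Theorem 2 concerns the worst sequence with this profile, and is not a lower bound for this particular process.

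## 6 Related Work

Zhang, Johansson and Li [19] study stochastic bandits with local moves on a static graph, and [7, 8, 9] treat changing graphs. The value of walks whose stationary distribution stays fixed as the graph changes is established in [4, 17].

The complete static graph is the adversarial bandit of Auer et al. [3]. Batching gives $T^{2/3}$ regret under switching costs [2]. Dekel et al. [10] prove a nearly matching lower bound, and Gan [12] determines the logarithmic factors. We use the multiscale noise and information argument of [10]. A static graph is also a deterministic MDP, for which Dekel and Hazan [11] obtain the exponent $2/3$.

The closest result is that of Koren, Livni and Mansour [14], who characterize bandits with metric movement costs through covering numbers. Charging hop distance in their model leads to a term of order $n^{1/3}T^{2/3}$ on every connected graph. In our model adjacent arms can be exchanged for free, and Corollary 1 replaces $n$ by $\mathrm{ind}(G)$. We borrow their idea of making longer moves less often. Coupling consecutive distributions is standard in low-switching algorithms [13].

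Independence numbers and three-regime classifications also arise for feedback graphs [1, 15], which have been studied with switching costs as well [6, 16]. There the graph supplies extra observations and does not restrict movement. The inequality $\sum_u z_u/Z_u\le\mathrm{ind}(H)$ used in Lemma 4 appears in [15].

## 7 Conclusion

For undirected recurrent graphs and oblivious losses, formula (1) determines the minimax regret of local learning up to logarithmic factors. Several questions remain open. We do not determine those factors or the optimal price of an unknown profile, and we make no claim of computational efficiency. Formula (1) also gives no credit for connectivity supplied by edges that seldom repeat. Sharp rates for the block-connected classes of [7] would need a different parameter.

## A Appendix: The Lower Bound for Local Learning

Fix a local policy, extended arbitrarily to sequences that are not $B$-recurrent. Let $\mathcal R$ be its worst-case regret over $B$-recurrent sequences in which pairs with $B_e=\infty$ never appear.

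First, $\mathcal R\ge1/2$. Indeed, in round 1 give loss $0$ to a uniformly random arm and loss $1$ to the others, and use zero losses afterwards. This proves Theorem 2 for $T\le2$, so assume $T\ge3$.

### A.1 The random environment

Fix a set $I$ attaining (1). Put $m=|I|$, $b=\min\{b(I),T\}$ and $d=\min\{d(I),T\}$. These truncations do not change the minimum in (1), so

$$\psi:=\Psi/T=\min\big\{1,\ \sqrt{mb/T},\ (md/T)^{1/3}\big\}.$$

Let $h=\lceil\log_2(2nT)\rceil$, $D=\max\{1,\lfloor d/(100h)\rfloor\}$ and $w=21Dh$. Let $T_0\in[T/2,T]$ be the largest multiple of $3D$ not exceeding $T$. Set

$$\varepsilon=\frac{\psi}{768h^{3/2}},\qquad K=\frac{144m}{\psi^2},\qquad \lambda=\frac{3\varepsilon T_0}{K},\qquad \kappa=\frac{4\lambda}{D}.$$

Using $\psi^2\le mb/T$, $\psi^3\le md/T$ and $D\ge d/(200h)$, we get

$$Kb\ge144T,\qquad \lambda\le\frac{d}{36864h}\le\frac D{64},\qquad \kappa\le\frac1{16}.\tag{4}$$

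The agent starts in $I$. After round $T_0$, all losses are zero and all pairs with finite $B_e$ are present. From here on, sums and counts run over the first $T_0$ rounds.

**Stages.** Divide these rounds into stages of length $3D$. Let $g_t$ equal $+1$, $0$ and $-1$ in the first, middle and last third of a stage, respectively.

Each stage independently draws a uniformly random subset $\Gamma\subseteq I$, and $\Gamma_t$ denotes the subset in force in round $t$. Each round of the middle third tosses an independent coin with success probability $1/D$. The first success, if there is one, is the stage's *opening*.

**Edges.** Pairs with $B_e=\infty$ never appear. The other pairs fall into three classes.

- A pair inside $I$ is present exactly at the multiples of $b$.
- Any other pair with $B_e<w$ is *fast*. It is present exactly at the multiples of $s(e)$, the largest power of two not exceeding $B_e$.
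- The remaining pairs are *slow*, and they appear only at openings. At an opening, a slow pair is present exactly when it has no endpoint in $I\setminus\Gamma$.

**Losses.** Let $t^-$ be $t$ minus the largest power of two dividing $t$. Following [10], put $W_0=1/4$ and $W_t=W_{t^-}+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma=1/(16h)$. Independently draw a uniform arm $\chi\in I$. Arms outside $I$ have loss $1$. For $v\in I$, let

$$\ell_t(v)=W_t-\varepsilon\mathbf 1\{v=\chi\}+\kappa g_t\mathbf 1\{v\in\Gamma_t\},$$

clipped to $[0,1]$. The last term sums to zero over a stage for any fixed arm. It matters only to an agent that changes arms.

**Lemma 1 (Validity).** *With probability at least $1-1/(4T)$, the sequence is $B$-recurrent and $|W_t-1/4|\le1/8$ for all $t$. On this event no loss is clipped.*

*Proof.* The variable $W_t-1/4$ is a sum of at most $h$ of the $\xi$'s. It exceeds $1/8$ in absolute value with probability at most $2e^{-2h}\le1/(8T^2)$. A union bound over $t$ costs $1/(8T)$.

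Fast pairs and pairs inside $I$ recur by construction. A given slow pair appears in a stage with probability at least $(1-1/e)/2>0.3$, independently across stages. Any $w$ consecutive rounds contain at least $6h$ full stages. The pair misses all of them with probability at most $0.7^{6h}\le(2nT)^{-3}$. A union bound over pairs and intervals costs at most $1/(8T)$.

The last claim follows from $\varepsilon,\kappa\le1/16$. ∎

Let $F=\#\{t:a_t\ne\chi\}$ and $T_{\rm out}=\#\{t:a_t\notin I\}$, and define

$$\Lambda=\tfrac12T_{\rm out}+\kappa\sum_tg_t\mathbf 1\{a_t\in\Gamma_t\}.$$

On the event of Lemma 1, the total loss of $\chi$ is $\sum_t(W_t-\varepsilon)$, and the agent's loss exceeds it by at least $\varepsilon F+\Lambda$. The environment is drawn before play, and $\varepsilon F+\Lambda\le T$ always. Hence

$$\mathcal R\ge\varepsilon\,\mathbb EF+\mathbb E\Lambda-\tfrac14.\tag{5}$$

Let $x_t$ be the most recent arm of $I$ among $a_0,\dots,a_t$. A *switch* occurs at $t$ if $x_t\ne x_{t-1}$. Let $C$ be the number of switches.

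### A.2 Learning requires switches

The argument in this subsection is that of [10].

**Lemma 2.** $\mathbb EF\ge T_0\,(3/8-3\,\mathbb EC/K)$.

*Proof.* Let $C_0=\lfloor(K-1)/2\rfloor$, so that $2C_0+1\le K$ and $C_0+1\ge K/3$. Let $x'$ follow $x$ until $x$ is about to make switch number $C_0+1$, and remain constant afterwards. Put $Y_t=W_t-\varepsilon\mathbf 1\{x'_t=\chi\}$ and $Y_0=1/4$.

Condition on all randomness other than $\chi$ and the $\xi$'s. Until $x'$ freezes, the agent's feedback is determined by the $Y$'s. Thus $x'_t$ is a function of $Y_1,\dots,Y_{t-1}$.

Let $\mathbb P_v$ be the law of $Y$ given $\chi=v$, and let $\mathbb P_0$ be its law when no arm receives the advantage $\varepsilon$. Given the past, $Y_t-Y_{t^-}$ is Gaussian with variance $\sigma^2$. Its mean is $0$ under $\mathbb P_0$. Under $\mathbb P_v$ its mean is $-\varepsilon(\mathbf 1\{x'_t=v\}-\mathbf 1\{x'_{t^-}=v\})$, where the indicator at time $0$ is read as zero.

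Summed over $v$, these indicators change at most $2C_0+1\le K$ times. Each round belongs to at most $h$ of the dyadic intervals $(t^-,t]$. The chain rule therefore gives

$$\frac1m\sum_{v\in I}\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le\frac{\varepsilon^2hK}{2\sigma^2m}=\frac1{32}.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$. Hence $\mathbb E\#\{t:x'_t=\chi\}\le T_0(1/m+1/8)\le5T_0/8$.

Now remove the conditioning. If $a_t=\chi$ then $x_t=\chi$. Also $x\ne x'$ with probability at most $\mathbb EC/(C_0+1)\le3\,\mathbb EC/K$. The lemma follows. ∎

### A.3 Indirect switches are costly

**Lemma 3.** $\mathbb E\Lambda\ge\lambda\,(\mathbb EC-6T_0/b)$.

*Proof.* **Step 1: Classifying switches.** The *route* of a switch is the trajectory from the previous visit to $I$ up to the switch. The switch is *direct* if its route spends no round outside $I$, *long* if it spends at least $D/2$ rounds outside $I$, and *short* otherwise.

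A short route must use a slow edge. Indeed, short routes exist only if $D\ge3$, and then $100Dh\le d\le T$. Such a route makes its moves within $D$ consecutive rounds. For each power of two $s<w$, it crosses at most $D/s+1$ fast edges with $s(e)=s$, each of length less than $2s$. There are at most $h$ such powers. Its fast edges therefore have total length at most $2Dh+4w=86Dh<d$, which cannot join two distinct arms of $I$.

So a short route uses an opening. Openings lie in middle thirds, so the switch occurs in the stage of that opening. In particular, each stage contains at most one short switch.

Write $C=C_1+C_2+C_3+C_4$, where the terms count four types:

1. direct switches;
2. long switches;
3. short switches that take the slow edge from a node outside $I$;
4. short switches that take the slow edge from a node of $I$, necessarily as their first step.

Each round is an opening with probability at most $1/D$, given the agent's preceding position. Thus

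$$C_1\le T_0/b,\qquad C_2\le2T_{\rm out}/D,\qquad \mathbb EC_3\le\mathbb ET_{\rm out}/D.\tag{6}$$

**Step 2: Summation by parts.** Let $\Phi_t\in[0,D]$ be the sum of $g_r$ over the rounds $r<t$ in the stage containing $t$. Since $g$ sums to zero in each stage,

$$\sum_tg_t\mathbf 1\{x_t\in\Gamma_t\}=\sum_{t\text{ a switch}}\Phi_t\big(\mathbf 1\{x_{t-1}\in\Gamma_t\}-\mathbf 1\{x_t\in\Gamma_t\}\big).\tag{7}$$

Each switch of type 1, 2 or 3 contributes at least $-D$.

**Step 3: Switches of type 4.** Consider such a switch from $u$ to $v$ at time $t$. A slow edge at $u$ was present, so $u\in\Gamma_t$. The arrival comes fewer than $D/2$ rounds after the opening, so $\Phi_t\ge D/2$. The switch therefore contributes at least $(D/2)\mathbf 1\{v\notin\Gamma_t\}$ to (7).

Suppose it is the first switch of its stage. Then $u$ is the only arm of $I$ visited earlier in that stage. Neighborhoods depend on $\Gamma_t$ only at the opening, when the agent sees just the edges at $u$. Consequently, flipping the membership of $v$ in $\Gamma_t$ changes no observation made before the agent chooses $a_t=v$. The flip preserves the probability measure and the event under consideration. So $v\notin\Gamma_t$ with conditional probability $1/2$.

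A type 4 switch that is not first in its stage is preceded there by one of type 1 or 2. Hence at least $C_4-C_1-C_2$ of the type 4 switches are first. The expected total contribution of type 4 is at least $(D/4)\,\mathbb E[C_4-C_1-C_2]$.

**Step 4: Combining the bounds.** Replacing $x_t$ by $a_t$ changes the left side of (7) by at most $T_{\rm out}$. Since $\kappa D=4\lambda$,

$$\begin{aligned}\mathbb E\Lambda&\ge(\tfrac12-\kappa)\,\mathbb ET_{\rm out}+\lambda\,\mathbb E[C-6C_1-6C_2-5C_3]\\&\ge(\tfrac12-\tfrac{21}4\kappa)\,\mathbb ET_{\rm out}+\lambda\,(\mathbb EC-6T_0/b),\end{aligned}$$

where the second line uses (6). The first term is nonnegative by (4). ∎

### A.4 Proof of Theorem 2

Insert Lemmas 2 and 3 into (5). The terms in $\mathbb EC$ cancel because $\lambda=3\varepsilon T_0/K$. By (4), $6\lambda/b\le\varepsilon/8$. Therefore

$$\mathcal R\ge\varepsilon T_0/4-1/4\ge\varepsilon T/8-1/4.$$

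Together with $\mathcal R\ge1/2$, this gives $\mathcal R\ge\varepsilon T/12=\Psi/(9216h^{3/2})$. ∎

## B Appendix: Analysis for BLEX

**Lemma 4 (Balanced walks).** *For every graph $H$ on $A$ and every positive distribution $p$, equation (3) has a positive solution. The kernel $P$ in (2) is $p$-reversible. Moreover,*

$$\operatorname{tr}(PQ)\le\mathrm{ind}(H)$$

*for every Markov kernel $Q$ that preserves $p$.*

*Proof.* The function

$$f(y)=\tfrac12\sum_u\sum_{v\in N[u]}e^{y_u+y_v}-\sum_up(u)y_u$$

is at least $\sum_u(e^{2y_u}/2-p(u)y_u)$. It therefore tends to infinity as $\|y\|\to\infty$ and has a minimizer. The vanishing of its gradient is (3) with $z=e^y$. Reversibility follows from $p(u)P(u,v)=z_uz_v$ for $v\in N[u]$.

The measure $p(v)Q(v,u)$ has both marginals equal to $p$. Using $z_v=p(v)/Z_v$,

$$\operatorname{tr}(PQ)\le\sum_{u,v}\frac{p(v)Q(v,u)}{Z_uZ_v}\le\sum_{u,v}p(v)Q(v,u)\,\frac{Z_u^{-2}+Z_v^{-2}}2=\sum_u\frac{p(u)}{Z_u^2}=\sum_u\frac{z_u}{Z_u}.$$

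Give each node $u$ an independent exponential clock of rate $z_u$. The nodes whose clock rings first in their closed neighborhood form an independent set. Its expected size is $\sum_uz_u/Z_u$, which is thus at most $\mathrm{ind}(H)$. ∎

**Lemma 5 (Scales).** *If $\Psi(B,T)\le\bar\Psi<T$, then $n\le S$, and $\mathrm{ind}(H_s)\le S/s$ for every power of two $s\le S$. In particular, $J\ge1$ and $H_S$ is complete.*

*Proof.* For every $I$ with $|I|\ge2$, one of the last two terms in (1) is at most $\bar\Psi$. This means that

$$|I|\,b(I)\le\bar\Psi^2/T\le S\qquad\text{or}\qquad|I|\,d(I)\le\bar\Psi^3/T^2\le\gamma S.$$

Taking $I=A$ gives $n\le S$. If $I$ is independent in $H_s$, then $b(I)>s$ and $d(I)>\gamma s$, so either alternative gives $|I|\le S/s$. Singletons satisfy this bound too. ∎

**Lemma 6 (Waiting causes no bias).** *Suppose an $s$-slot starts at $U\sim p$, and its target $V$ is drawn from a $p$-reversible kernel on $H_s$. Then the slot ends at $V$, and the agent's position has law $p$ in all but at most $\gamma s$ of its rounds.*

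*Proof.* A direct crossing takes at most $B_{UV}\le s$ rounds. In the other case, the shortest path takes at most $d(U,V)\le\gamma s$ rounds.

Consider round $r>\gamma s$ of the slot. Let $\mathcal D$ be the set of pairs $\{u,v\}$ with $B_{uv}\le s$ that have not appeared in rounds $1,\dots,r$ of the slot. The position is $U$ if $\{U,V\}\in\mathcal D$, and $V$ otherwise. The set $\mathcal D$ is deterministic and consists of unordered pairs, while $(U,V)$ is exchangeable. So the position has the same law as $V$. ∎

Let $L_k=\sum_{t\text{ in frame }k}\ell_t$, and let $\mathrm{loss}_k$ be the agent's loss in frame $k$. Write $\mathbb E_j$ for expectation given everything before frame $j$.

**Lemma 7 (One frame).** *For every complete frame $k\ge3$,*

$$\mathbb E_{k-1}\hat L_k=L_k,\tag{8}$$

$$\mathbb E_{k-1}\langle p_k,\hat L_k^2\rangle\le4M^2(1+4J),\tag{9}$$

$$\mathbb E_{k-2}\big[\mathrm{loss}_k-\langle p_k,\hat L_k\rangle\big]\le\gamma M+4\eta M^2.\tag{10}$$

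*Proof.* **Step 1: The mean.** Condition on everything before frame $k-1$. This determines $p:=p_{k-1}$. Frame $k$ is a survey with probability $1/4$. On that event frame $k-1$ is a handover, so $p_k=p$ and frame $k$ starts at a sample from $p$.

Given the rotation, the position in each observation round has law $p$. Each round is an observation round with probability $S/M$. This proves (8), and also

$$\mathbb E_{k-1}\langle p_k,\hat L_k\rangle=\langle p_{k-1},L_k\rangle.\tag{11}$$

**Step 2: The second moment.** Condition further on the survey and its rotation. For observation rounds $t\le t'$, let $Q_{t,t'}$ be the transition kernel between them. Then

$$\sum_v\frac{\Pr(a_t=a_{t'}=v)}{p(v)}=\operatorname{tr}Q_{t,t'}.$$

For $t=t'$ this equals $n\le S$.

Now suppose $r\ge1$ slots separate the two observations. Their indices are consecutive modulo $S$, so one of them has length $s>r/2$. All the kernels preserve $p$. Cyclicity of the trace and Lemmas 4 and 5 give

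$$\operatorname{tr}Q_{t,t'}\le\mathrm{ind}(H_s)\le2S/r.$$

The sum over all ordered pairs of observations is at most

$$S^2+2S\sum_{r=1}^{S-1}\frac{2S}r\le S^2(1+4J).$$

Losses are at most one. Multiplying by $(4M/S)^2$ and by the survey probability $1/4$ proves (9).

**Step 3: The incurred loss.** Condition on everything before frame $k-2$, on the coins $c_{k-2},c_{k-1},c_k$, and on $p_{k-1}$. Then frame $k$ starts at a sample from $p_{k-1}$. This is immediate if frame $k-1$ is a handover. If it is a survey, it follows a handover and preserves $p_{k-1}=p_{k-2}$.

Apart from the move to $V'$ in a handover, every move in frame $k$ uses a $p_{k-1}$-reversible kernel. Without that one move, Lemma 6 bounds the expected loss by $\langle p_{k-1},L_k\rangle+\gamma M$.

The omitted move changes the loss by at most $M$, and only if $V'\ne V$. Since $p_k(v)\ge p_{k-1}(v)(1-\eta\hat L_{k-1}(v))$, this has probability

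$$\|p_{k-1}-p_k\|_{\rm TV}\le\eta\langle p_{k-1},\hat L_{k-1}\rangle\le4\eta M.$$

Subtracting (11) proves (10). ∎

**Proof of Theorem 1.** The bound is trivial if $\Psi=T$, so run BLEX with $\bar\Psi=\Psi<T$. For nonnegative estimates, the standard exponential-weights inequality states that, for every arm $a$,

$$\sum_k\langle p_k,\hat L_k\rangle-\sum_k\hat L_k(a)\le\frac{\ln n}\eta+\frac\eta2\sum_k\langle p_k,\hat L_k^2\rangle.\tag{12}$$

Apply it to the complete frames $k\ge3$ and use Lemma 7. The first two frames and a final incomplete frame cost at most $3M$. Thus

$$R(T)\le3M+\gamma T+\frac{\ln n}\eta+\eta(8J+6)MT=3M+\bar\Psi+2\sqrt{(8J+6)MT\ln n}.\tag{13}$$

Since $S\le2\bar\Psi^2/T$, we have $M\le(J+4)\bar\Psi^2/T\le(J+4)\bar\Psi$ and $1\le J\le\log_2(2T)$. So (13) is at most

$$\bar\Psi J\big(16+2\sqrt{70\ln n}\big)\le40\,\bar\Psi\log_2(2T)\sqrt{\ln n}.\qquad∎$$

## C Appendix: Analysis for O-BLEX

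**Proof of Theorem 3.** **Step 1: Counting alarms.** An alarm on $e$ shows that $\hat B_e<B_e$, so $\hat B\le2B$ at all times. Formula (1) is monotone in $B$ and satisfies $\Psi(2B,T)\le\sqrt2\,\Psi$. Hence the values of $\bar\Psi$ are increasing powers of two below $3\Psi$, and their sum is at most $6\Psi$.

An alarm on $e$ also requires $\hat B_e\le T$. There are therefore at most $n^2\log_2(2T)$ alarms.

**Step 2: A shadow agent.** Fix a run of BLEX with a single value $\bar\Psi<T$, and condition on the history before it. Number its frames from $1$. For frames after the run has ended, set $\mathrm{loss}_k=0$ and $\hat L_k=0$. Note that a restart happens only after an alarm.

At the start of any frame of the run, we may create a *shadow* with the agent's state and future random choices. The shadow differs in one respect. Where the agent would raise an alarm, the shadow crosses the missing edge anyway. It keeps its profile, and it coincides with the agent until the next alarm.

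The shadow crosses each edge within $\hat B_e$ rounds, at a time that does not depend on the direction of crossing. These are the only properties of crossings used in Lemma 6. Lemma 5 applies because $\Psi(\hat B,T)\le\bar\Psi$. The proof of Lemma 7 therefore gives (8) and (9) for a shadow created at frame $k-1$, and (10) for one created at frame $k-2$. That proof is unaffected if an earlier alarm zeroes the estimate of the shadow's first frame.

**Step 3: Transferring the bounds.** The agent's estimate $\hat L_k$ is zero unless frames $k-1$ and $k$ are free of alarms. When they are, $\hat L_k$ and $p_k$ agree with those of the shadow created at frame $k-1$. Hence (9) holds for the agent, and

$$\mathbb E\hat L_k(a)\le\Pr(\text{the run includes frame }k-1)\,L_k(a).$$

Summed over $k$, the right side exceeds the expected loss of $a$ in the run's complete frames $k\ge3$ by at most $M$.

For both the agent and a shadow, $\mathrm{loss}_k-\langle p_k,\hat L_k\rangle$ lies in $[-4M,M]$. So (10) holds for the agent in expectation, with the extra term

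$$5M\Pr(\text{the run has an alarm in frame }k-2,\ k-1\text{ or }k).$$

Now apply (12). The run's expected regret against any fixed arm is at most the right side of (13), plus $M$, plus $15M$ times the expected number of alarms in the run.

**Step 4: Summing over runs.** A final run with $\bar\Psi\ge T$ costs at most $\bar\Psi$. Every other run has $M=O((\Psi^2/T)\log(2T))$. By Step 1, the alarms contribute $O(n^2(\Psi^2/T)\log^2(2T))$ in total, and the remaining terms contribute $O(\Psi\log(2T)\sqrt{\log n})$. ∎

## D Appendix: Proof of Corollary 1

By Theorems 1 and 2, it suffices to evaluate (1). If $G$ is disconnected, two arms in different components give $\Psi=T$. Assume from now on that $G$ is connected.

If $I$ contains an edge, then $b(I)=d(I)=\tau$. Since $|I|\tau\le T$, its term in (1) is $\sqrt{|I|\tau T}$, which is largest for $I=A$. This settles the complete graph.

If $I$ is independent, then $b(I)=\infty$ and $d(I)=r\tau$, where $r\ge2$ is the least hop distance inside $I$. From each $u\in I$, follow a shortest path toward another member of $I$. Select the nodes on it at even distance at most $(r-2)/2$ from $u$. All selected nodes are distinct and pairwise nonadjacent, and each $u$ supplies $\lfloor(r+2)/4\rfloor\ge r/5$ of them. Hence $|I|\,r\le5\,\mathrm{ind}(G)$, and the term of $I$ is at most $(5\,\mathrm{ind}(G)\tau)^{1/3}T^{2/3}$.

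Conversely, if $G$ is not complete, a maximum independent set has at least two members. Its term is at least $(\mathrm{ind}(G)\tau)^{1/3}T^{2/3}$, because this quantity is at most $T$.

Finally, for $\tau=1$, the only $B$-recurrent sequence in which pairs with $B_e=\infty$ never appear is $G_t=G$. Theorem 2 therefore applies to the static graph itself. ∎
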